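# Second-order symmetric duality with cone constraints: a proof without multipliers

Claude

*Autonomous unpublished manuscript*

## Abstract

The strong and converse duality theorems of Gulati, Gupta and Ahmad [J. Comput. Appl. Math. 220 (2008) 347–354] for Wolfe and Mond–Weir type second-order symmetric programs are proved without Fritz John conditions or Lagrange multipliers. Their hypotheses are kept: a thrice differentiable kernel, a nonsingular partial Hessian, the side conditions of each model and, for global optimality, their generalized convexity assumptions. The cones need not have interior points. One explicit change of variable reduces the proofs to Fermat's rule on a product of cones.

*MSC:* 90C30; 90C46; 49N15

*Keywords:* Symmetric duality; Second-order duality; Polar cones; Change of variable

## 1. Introduction

In symmetric duality one kernel $k(x,y)$ generates two programs, each of which is the dual of the other. Such pairs were found by Dorn [5] for quadratic programs, by Dantzig et al. [3] for convex–concave kernels, and by Bazaraa and Goode [2] for constraints given by convex cones.

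Second-order duals, which contain a Hessian and an auxiliary vector $p$, go back to Mangasarian [12]. Gulati et al. [6], correcting a model of Devi [4], obtained duality theorems for second-order symmetric pairs of Wolfe and Mond–Weir type over cones. Related corrections and variants appear in [1,9,10]. The main results of [6] are its two strong duality theorems. Their proofs invoke the Fritz John theorem on cone domains from [2], which gives five conditions in two multipliers for the first model and six conditions in three multipliers for the second. One must then exclude a zero multiplier of the objective and solve for the others.

This paper proves both theorems, under the hypotheses of [6], by a more elementary argument. Since $\nabla_{yy}k$ is nonsingular at the solution, the constrained quantity $q=\nabla_yk+\nabla_{yy}k\,p$ can replace $p$ as a variable. The Wolfe problem then has no functional constraint left, and the result is read off from the gradient of its objective. The Mond–Weir problem keeps one constraint, $y^Tq\ge0$, which is handled by holding $y^Tq$ constant. Apart from differential calculus, the only fact used is the bipolar theorem. We know of no earlier multiplier-free proof of these theorems.

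The idea of eliminating variables through a nonsingular Hessian is classical. Its closest earlier use known to us is the converse duality theorem of Hanson [7] and Huard [8]. In the proof given in [11, Chapter 8], the implicit function theorem is followed by the Kuhn–Tucker conditions. Here the elimination is explicit, because the constraint is affine in $p$. The computation in Lemma 2.2 is the familiar envelope argument for a Legendre transform (cf. [13, Section 26]), applied to a Taylor polynomial. The weak duality arguments are those of [6], condensed. The theorems are numbered as in [6].

## 2. Notations and preliminaries

Throughout, $C_1\subseteq R^n$ and $C_2\subseteq R^m$ are nonempty closed convex cones, possibly without interior points. The polar of a cone $C$ is $C^*=\{z: z^Tc\le0\text{ for all }c\in C\}$. The bipolar theorem [13, Theorem 14.1] states that $C^{**}=C$ for every nonempty closed convex cone $C$ in a Euclidean space.

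The kernel $k:S_1\times S_2\to R$ is twice differentiable, where $S_i\supseteq C_i$ are open sets, for instance the whole spaces. All arguments of $k$ are taken in $S_1\times S_2$, and derivatives are Fréchet derivatives. We abbreviate
$$g=\nabla_yk(x,y),\qquad H=\nabla_{yy}k(x,y),$$
and write $\bar g,\bar H$ for their values at $(\bar x,\bar y)$. In $\nabla_y(p^THp)$ the vector $p$ is held fixed. This is the vector denoted by $p^T\nabla_y(\nabla_{yy}k\,p)$ in [6].

**Definition 2.1** (cf. [14]). Let $f$ be twice differentiable on an open set $S\subseteq R^l$, and let $\eta:S\times S\to R^l$. We call $f$ *$\eta$-bonvex at $u$* if, for all $x\in S$ and $r\in R^l$,
$$f(x)\ge f(u)+\eta(x,u)^T[\nabla f(u)+\nabla^2f(u)r]-\tfrac12r^T\nabla^2f(u)r.$$
We call it *$\eta$-pseudobonvex at $u$* if, for all such $x$ and $r$,
$$\eta(x,u)^T[\nabla f(u)+\nabla^2f(u)r]\ge0\ \Longrightarrow\ f(x)\ge f(u)-\tfrac12r^T\nabla^2f(u)r.$$

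The first lemma is Fermat's rule on a product of cones.

**Lemma 2.1.** *Let $f(x,q)$ have a local minimum relative to $C_1\times C_2^*$ at $(\bar x,\bar q)$, and let $f$ be differentiable there with gradient $(a,-b)$. Then*
$$-a\in C_1^*,\qquad b\in C_2,\qquad \bar x^Ta=0,\qquad b^T\bar q=0.$$

**Proof.** For $c\in C_1$ and $t\ge0$ we have $\bar x+tc\in C_1$, so $c^Ta\ge0$. For $|t|<1$ we have $\bar x+t\bar x\in C_1$, so $\bar x^Ta=0$. The same variations of $\bar q$ give $b\in C_2^{**}=C_2$ and $b^T\bar q=0$. □

Now let $k$ be thrice differentiable, let $\bar H$ be nonsingular, and fix $\bar p\in R^m$. For $(x,y)$ near $(\bar x,\bar y)$, the equation $q=g+Hp$ has the unique solution
$$p=P(x,y,q)=H^{-1}(q-g),$$
and $P$ is differentiable. Thus $(x,y,p)\mapsto(x,y,q)$ is a local homeomorphism and preserves local minima. Put $\bar q=\bar g+\bar H\bar p$ and
$$\Phi(x,y,q)=k(x,y)-y^Tq-\tfrac12P^THP.$$

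**Lemma 2.2.** *In this setting $\Phi$ is differentiable, and at $(\bar x,\bar y,\bar q)$*
$$\nabla_y\Phi=\tfrac12\nabla_y(\bar p^TH\bar p),\qquad \nabla_q\Phi=-\bar y-\bar p.\tag{2.1}$$
*If $\bar p=0$, then at this point*
$$(\nabla_x\Phi,\nabla_y\Phi,\nabla_q\Phi)=(\nabla_xk,\ 0,\ -\bar y).\tag{2.2}$$

**Proof.** Consider
$$W(x,y,q,p)=k+p^Tg+\tfrac12p^THp-(y+p)^Tq.$$
At $p=P(x,y,q)$ we have $W=\Phi$ and $\nabla_pW=g+Hp-q=0$. By the chain rule, the gradient of $\Phi$ is obtained by differentiating $W$ with $p$ fixed. Since
$$\nabla_yW=(g+Hp-q)+\tfrac12\nabla_y(p^THp),\qquad \nabla_qW=-y-p,$$
we get (2.1). For $p=0$ we also have $\nabla_xW=\nabla_xk$, which gives (2.2). □

## 3. Wolfe type second-order symmetric duality

In the primal problems below, $k$ and its derivatives are evaluated at $(x,y)$. In the dual problems they are evaluated at $(u,v)$. The first pair of [6] is as follows.

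*Primal (WP):*
$$\begin{aligned}&\text{Minimize}&&F(x,y,p)=k-y^T(g+Hp)-\tfrac12p^THp\\&\text{subject to}&&g+Hp\in C_2^*,\quad x\in C_1.\end{aligned}$$

*Dual (WD):*
$$\begin{aligned}&\text{Maximize}&&G(u,v,r)=k-u^T(\nabla_xk+\nabla_{xx}k\,r)-\tfrac12r^T\nabla_{xx}k\,r\\&\text{subject to}&&-(\nabla_xk+\nabla_{xx}k\,r)\in C_1^*,\quad v\in C_2.\end{aligned}$$

### 3.1. The duality results

**Theorem 3.1** (Weak duality). *Suppose that $(x,y,p)$ and $(u,v,r)$ satisfy the constraints of (WP) and (WD), respectively, and that*

(i) *$k(\cdot,v)$ is $\eta_1$-bonvex at $u$, and $-k(x,\cdot)$ is $\eta_2$-bonvex at $y$;*

(ii) *$\eta_1(x,u)+u\in C_1$ and $\eta_2(v,y)+y\in C_2$.*

*Then $F(x,y,p)\ge G(u,v,r)$.*

**Proof.** Write $q=g+Hp$ and $s=\nabla_xk(u,v)+\nabla_{xx}k(u,v)r$. As $-s\in C_1^*$ and $q\in C_2^*$, hypothesis (ii) gives
$$\eta_1(x,u)^Ts\ge-u^Ts,\qquad-\eta_2(v,y)^Tq\ge y^Tq.\tag{3.1}$$
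Inserting these bounds in the two inequalities supplied by (i), we get $k(x,v)\ge G(u,v,r)$ and $-k(x,v)\ge-F(x,y,p)$. □

**Theorem 3.2** (Strong duality). *Suppose that $k$ is thrice differentiable, that $(\bar x,\bar y,\bar p)$ is a local minimizer of (WP), and that*

(i) *$\bar H$ is nonsingular;*

(ii) *$\nabla_y(\bar p^TH\bar p)=0$ at $(\bar x,\bar y)$ implies $\bar p=0$.*

*Then $\bar p=0$, the point $(\bar x,\bar y,0)$ is feasible for (WD), and $F(\bar x,\bar y,\bar p)=G(\bar x,\bar y,0)$. If, in addition, the hypotheses of Theorem 3.1 hold for every pair of feasible points, then $(\bar x,\bar y,0)$ solves both problems globally.*

**Proof.** In the variables $(x,y,q)$, the point $(\bar x,\bar y,\bar q)$ is a local minimizer of $\Phi$ on $C_1\times R^m\times C_2^*$. Since $y$ is free, $\nabla_y\Phi=0$ there. Hence $\bar p=0$ by (2.1) and (ii).

By (2.2), Lemma 2.1 applies to $f(x,q)=\Phi(x,\bar y,q)$ and gives
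$$-\nabla_xk(\bar x,\bar y)\in C_1^*,\qquad\bar y\in C_2,\qquad\bar x^T\nabla_xk(\bar x,\bar y)=0,\qquad\bar y^T\bar q=0.\tag{3.2}$$
The first two relations are the constraints of (WD) at $(\bar x,\bar y,0)$. The last two show that both objectives equal $k(\bar x,\bar y)$. Under the additional hypotheses, Theorem 3.1 makes this common value a lower bound for (WP) and an upper bound for (WD). □

**Theorem 3.3** (Converse duality). *Suppose that $k$ is thrice differentiable, that $(\bar u,\bar v,\bar r)$ is a local maximizer of (WD), and that, at $(\bar u,\bar v)$,*

(i) *$\nabla_{xx}k$ is nonsingular;*

(ii) *$\nabla_x(\bar r^T\nabla_{xx}k\,\bar r)=0$ implies $\bar r=0$.*

*Then $\bar r=0$, the point $(\bar u,\bar v,0)$ is feasible for (WP), and $F(\bar u,\bar v,0)=G(\bar u,\bar v,\bar r)$. If, in addition, the hypotheses of Theorem 3.1 hold for every pair of feasible points, then $(\bar u,\bar v,0)$ solves both problems globally.*

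**Proof.** Replace $k$ by $\tilde k(y,x)=-k(x,y)$ and interchange $C_1$ and $C_2$. This interchanges (WP) and (WD) and reverses the signs of their objectives. Theorem 3.2 for $\tilde k$ gives the first assertion, and Theorem 3.1 then gives the second. □

## 4. Mond–Weir type second-order symmetric duality

The second pair of [6] moves one term of each objective into the constraints.

*Primal (MP):*
$$\begin{aligned}&\text{Minimize}&&L(x,y,p)=k-\tfrac12p^THp\\&\text{subject to}&&g+Hp\in C_2^*,\quad y^T(g+Hp)\ge0,\quad x\in C_1.\end{aligned}$$

*Dual (MD):*
$$\begin{aligned}&\text{Maximize}&&M(u,v,r)=k-\tfrac12r^T\nabla_{xx}k\,r\\&\text{subject to}&&-(\nabla_xk+\nabla_{xx}k\,r)\in C_1^*,\quad u^T(\nabla_xk+\nabla_{xx}k\,r)\le0,\quad v\in C_2.\end{aligned}$$

**Theorem 4.1** (Weak duality). *Suppose that $(x,y,p)$ and $(u,v,r)$ satisfy the constraints of (MP) and (MD), respectively, and that*

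(i) *$k(\cdot,v)$ is $\eta_1$-pseudobonvex at $u$, and $-k(x,\cdot)$ is $\eta_2$-pseudobonvex at $y$;*

(ii) *$\eta_1(x,u)+u\in C_1$ and $\eta_2(v,y)+y\in C_2$.*

*Then $L(x,y,p)\ge M(u,v,r)$.*

**Proof.** The inequalities (3.1) hold as before, and the new constraints make their right-hand sides nonnegative. So (i) gives $k(x,v)\ge M(u,v,r)$ and $-k(x,v)\ge-L(x,y,p)$. □

**Theorem 4.2** (Strong duality). *Suppose that $k$ is thrice differentiable, that $(\bar x,\bar y,\bar p)$ is a local minimizer of (MP), and that*

(i) *$\bar H$ is positive definite with $\bar p^T\bar g\ge0$, or negative definite with $\bar p^T\bar g\le0$;*

(ii) *$\bar q=\bar g+\bar H\bar p\ne0$.*

*Then $\bar p=0$, the point $(\bar x,\bar y,0)$ is feasible for (MD), and $L(\bar x,\bar y,\bar p)=M(\bar x,\bar y,0)$. If, in addition, the hypotheses of Theorem 4.1 hold for every pair of feasible points, then $(\bar x,\bar y,0)$ solves both problems globally.*

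**Proof.** By (i), $\bar H$ is nonsingular, so $(\bar x,\bar y,\bar q)$ is a local minimizer of
$$\Phi(x,y,q)+y^Tq\quad\text{subject to}\quad x\in C_1,\quad q\in C_2^*,\quad y^Tq\ge0.$$
The points $(\bar x,\bar y,t\bar q)$ are feasible for all $t>0$. Differentiating at $t=1$ and using (2.1), we obtain
$$0=\bar p^T\bar q=\bar p^T\bar g+\bar p^T\bar H\bar p.$$
By (i), this forces $\bar p=0$.

By (ii), we may define, for $q$ near $\bar q$,
$$Y(q)=\bar y+\frac{\bar y^T(\bar q-q)}{\bar q^Tq}\,\bar q.$$
Then $Y(\bar q)=\bar y$, and $Y(q)^Tq$ has the constant value $\bar y^T\bar q\ge0$. Hence $f(x,q)=\Phi(x,Y(q),q)$ has a local minimum relative to $C_1\times C_2^*$ at $(\bar x,\bar q)$. Because $\nabla_y\Phi=0$ in (2.2), the gradient of $f$ there is $(\nabla_xk(\bar x,\bar y),-\bar y)$.

Lemma 2.1 therefore gives (3.2) again. Its first three relations show that $(\bar x,\bar y,0)$ is feasible for (MD), and both objectives equal $k(\bar x,\bar y)$. The global assertion follows from Theorem 4.1. □

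**Remark 4.1.** The first alternative in (i) is retained to match [6], but it cannot occur together with (ii). Along $t\mapsto(\bar x,\bar y,t\bar q)$ the objective has second derivative $-\bar q^T\bar H^{-1}\bar q$. For positive definite $\bar H$ this is negative, which rules out a local minimum.

**Theorem 4.3** (Converse duality). *Suppose that $k$ is thrice differentiable, that $(\bar u,\bar v,\bar r)$ is a local maximizer of (MD), and that, at $(\bar u,\bar v)$,*

(i) *$\nabla_{xx}k$ is positive definite with $\bar r^T\nabla_xk\ge0$, or negative definite with $\bar r^T\nabla_xk\le0$;*

(ii) *$\nabla_xk+\nabla_{xx}k\,\bar r\ne0$.*

*Then $\bar r=0$, the point $(\bar u,\bar v,0)$ is feasible for (MP), and $L(\bar u,\bar v,0)=M(\bar u,\bar v,\bar r)$. If, in addition, the hypotheses of Theorem 4.1 hold for every pair of feasible points, then $(\bar u,\bar v,0)$ solves both problems globally.*

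**Proof.** The substitution used for Theorem 3.3 interchanges (MP) and (MD), reverses the signs of their objectives, and interchanges the two alternatives in (i). Apply Theorem 4.2 to $\tilde k$, and then Theorem 4.1 to $k$. □

## 5. Example

Take $n=m=1$, $C_1=C_2=R_+$ and $k(x,y)=\tfrac12x^2-\tfrac12(y+1)^2$. With $\eta_1(x,u)=x-u$ and $\eta_2(v,y)=v-y$, the bonvexity inequalities reduce to $(x-u-r)^2\ge0$ and $(v-y-p)^2\ge0$. So the hypotheses of Theorems 3.1 and 4.1 hold for all feasible points.

Here $q=-(y+1)-p$, and
$$\Phi=\tfrac12x^2+\tfrac12(q+1)^2-\tfrac12,\qquad G=-\tfrac12(u+r)^2-\tfrac12(v+1)^2.$$
Both (WP) and (WD) have the value $-\tfrac12$. The minimizers of (WP) are the points $(x,y,p)=(0,y,-y)$ with $y\in R$.

Hypothesis (ii) of Theorem 3.2 holds only at the minimizer $(0,0,0)$, which also solves (WD). For $y<0$ the point $(0,y,0)$ is infeasible for (WD), so this hypothesis cannot be omitted.

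On the feasible set of (MP) we have $L=\Phi+yq\ge-\tfrac12$, with equality at $(x,y,p)=(0,0,0)$. There $\bar H=-1$, $\bar p=0$ and $\bar q=-1$, so Theorem 4.2 shows that this point solves (MD) as well.

## References

[1] R.P. Agarwal, I. Ahmad, S.K. Gupta, N. Kailey, Generalized second-order mixed symmetric duality in nondifferentiable mathematical programming, Abstr. Appl. Anal. 2011, Article ID 103597.

[2] M.S. Bazaraa, J.J. Goode, On symmetric duality in nonlinear programming, Oper. Res. 21 (1973) 1–9.

[3] G.B. Dantzig, E. Eisenberg, R.W. Cottle, Symmetric dual nonlinear programs, Pacific J. Math. 15 (1965) 809–812.

[4] G. Devi, Symmetric duality for nonlinear programming problem involving η-bonvex functions, European J. Oper. Res. 104 (1998) 615–621.

[5] W.S. Dorn, A symmetric dual theorem for quadratic programs, J. Oper. Res. Soc. Japan 2 (1960) 93–97.

[6] T.R. Gulati, S.K. Gupta, I. Ahmad, Second-order symmetric duality with cone constraints, J. Comput. Appl. Math. 220 (2008) 347–354.

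[7] M.A. Hanson, A duality theorem in non-linear programming with non-linear constraints, Austral. J. Statist. 3 (1961) 64–72.

[8] P. Huard, Dual programs, IBM J. Res. Develop. 6 (1962) 137–139.

[9] Z. Husain, I. Ahmad, Note on Mond–Weir type nondifferentiable second order symmetric duality, Optim. Lett. 2 (2008) 599–604.

[10] A. Jayswal, S. Jha, Second order symmetric duality in fractional variational problems over cone constraints, Yugosl. J. Oper. Res. 28 (2018) 39–57.

[11] O.L. Mangasarian, Nonlinear Programming, McGraw-Hill, New York, 1969.

[12] O.L. Mangasarian, Second and higher-order duality in nonlinear programming, J. Math. Anal. Appl. 51 (1975) 607–620.

[13] R.T. Rockafellar, Convex Analysis, Princeton University Press, Princeton, 1970.

[14] S.K. Suneja, C.S. Lalitha, S. Khurana, Second order symmetric duality in multiobjective programming, European J. Oper. Res. 144 (2003) 492–500.
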